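# Vector Fields on Spheres and the Number of Auxiliary Values in Nonlinear ISA

Claude

*Autonomous unpublished manuscript*

## Abstract

Setlur, Póczos and Black identify $n$ sources of dimension $d$ in nonlinear Independent Subspace Analysis (ISA) under a Separability Assumption that names $2nd+1$ values of an auxiliary variable. We ask how many values the assumption really takes, and show that the answer is topological. It can hold with $2nd+1$ values only if the sphere $S^{nd-1}$ carries $d-1$ independent vector fields. The converse is true for all $n$ when $d$ is odd, and beyond an explicit threshold when $d$ is even. For every $d$ and all large $n$, the number of extra values equals the geometric dimension of a stable vector bundle over $\mathbb{RP}^{d-1}$, and Gaussian sources attain this number. The main step turns any nonsingular bilinear map into a row of symmetric ones without increasing the gap between its output and input dimensions. Thus Hopf's obstruction to commutative division algebras, which governs a single source, disappears for many sources.

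## 1. Introduction

Nonlinear mixtures of independent sources become identifiable when an auxiliary variable, such as the index of a time segment, changes the sources in enough ways. For $n$ scalar sources the usual condition [2] is that one $2n\times 2n$ matrix of first and second derivatives is invertible. This takes $2n+1$ auxiliary values, and it remains in use in recent work [3, 4]. Setlur, Póczos and Black [1] extend the condition to sources of dimension $d$. They use the resulting figure $2nd$ to interpret their experiments on the length of speech segments.

The extension has a feature with no scalar counterpart. A $2nd\times2nd$ matrix must be invertible for *every direction* $z\in\mathbb R^d$. Its rows may be chosen according to $z$, but they all come from one pool of auxiliary values. We ask how small that pool can be. Making all first and second derivatives linearly independent, as is done for additive decoders [5], would cost $nd+nd(d+1)/2+1$ values.

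The question leads to nonsingular bilinear maps. Without symmetry, the square case was settled by Radon, Hurwitz and Adams [6, 7, 8]. The rectangular case is bounded by the generalized vector field problem [9, 10]. Here the maps come from Hessians and so are symmetric, which can be costly: Hopf [11] proved that a symmetric nonsingular map $\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ exists only for $d\le2$. Single symmetric maps also arise in the geometry of skew and nonparallel immersions [12, 13]. ISA requires $n$ symmetric maps placed side by side, a problem for which we know of no earlier treatment.

Our lower bounds apply the classical obstructions. The contribution is a construction that matches them. We first state the count and reduce it to algebra, then give the construction, and finally evaluate the count in examples.

## 2. Theory

**Model.** As in [1], we observe $x=f(s)$, where $f$ is invertible and $s=(s_1,\dots,s_n)\in\mathcal S^n$. The set $\mathcal S\subset\mathbb R^d$ is open and connected. Given an auxiliary value $u$ in a finite set $\mathcal U$, the sources are independent with densities

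$$p_i(s_i\mid u)=\exp\big(\phi_i(s_i)^T\eta_i(u)\big)/Z_i(u),\qquad \phi_i\in C^2. \tag{1}$$

Put $K=|\mathcal U|$, fix a reference value $u_*$, and define

$$L_i(s_i)=\big(\phi_i(s_i)^T(\eta_i(u)-\eta_i(u_*))\big)_{u\ne u_*}\in\mathbb R^{K-1}.$$

**Definition of Separability.** The model is *separable* if, for all $s\in\mathcal S^n$ and all $z\in\mathbb R^d\setminus\{0\}$, the matrix

$$\big[\,DL_1(s_1),\ D^2L_1(s_1)(z,\cdot),\ \dots,\ DL_n(s_n),\ D^2L_n(s_n)(z,\cdot)\,\big] \tag{2}$$

has rank $2nd$. This is the Separability Assumption of [1]. That assumption attaches a vector in $\mathbb R^{2nd}$ to each $u$ and asks that some $2nd+1$ of these vectors be affinely independent. The rows of (2) are their differences from the vector attached to $u_*$.

Let $K(n,d)$ be the least $K$ for which a separable model exists. Clearly $K(n,d)\ge 2nd+1$.

**Two Topological Quantities.** Let

$$a=a_d=2^{\#\{1\le j\le d-1\,:\ j\equiv0,1,2,4\ (\mathrm{mod}\ 8)\}}.$$

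For $d=1,\dots,9$ this is $1,2,4,4,8,8,8,8,16$. Let $\lambda$ be the tautological line bundle over $\mathbb{RP}^{d-1}$. We use two classical results.

* **Radon–Hurwitz** [6]. There is an $a\times a$ matrix $E(z)$, linear in $z\in\mathbb R^d$, with $E(z)^TE(z)=|z|^2I$. By polarization,
$$\langle E(z)y,E(\xi)y\rangle=\langle z,\xi\rangle\,|y|^2. \tag{3}$$
* **Adams** [7]. The group $\widetilde{KO}(\mathbb{RP}^{d-1})$ is cyclic of order $a_d$, generated by $\lambda-1$. The sphere $S^{N-1}$ has $d-1$ pointwise independent vector fields if and only if $a_d\mid N$.

Let $g_d(N)$ be the least $\kappa$ for which there is a continuous odd map from $S^{d-1}$ to the $(N+\kappa)\times N$ matrices of rank $N$. Such a map is the same thing as an embedding of $N\lambda$ in the trivial bundle of rank $N+\kappa$. The two results above give

$$g_d(N)=0\iff a_d\mid N. \tag{4}$$

For $N\ge d$, the number $g_d(N)$ is the geometric dimension of the stable bundle $-N\lambda$, and it depends only on $N$ modulo $a_d$. Computing it is the generalized vector field problem [9].

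**Theorem 1.** *The following hold for all $n,d\ge1$, and the minimum $K(n,d)$ is always attained by conditionally Gaussian sources.*

1. ***Bounds:*** $\;g_d(nd)\le K(n,d)-(2nd+1)\le 2\lfloor (d-1)/2\rfloor$.
2. ***Nominal Count:*** *If $K(n,d)=2nd+1$, then $S^{nd-1}$ has $d-1$ independent vector fields. The converse holds if $d$ is odd or $n\ge a_d$.*
3. ***Exact Count:*** *There is $n_0(d)$ such that, for all $n\ge n_0(d)$,*
$$K(n,d)=2nd+1+g_d(nd).$$

For odd $d$, the product $nd$ runs through all residues modulo $a_d$. Counting auxiliary values for large $n$ is then equivalent to the generalized vector field problem on $\mathbb{RP}^{d-1}$.

*Proof.* A *pencil* is an $r\times N$ matrix $M(z)$ that is linear in $z\in\mathbb R^d$. It is *nonsingular* if it is injective for every $z\neq0$, and its *excess* is $r-N$. It is a *Hessian pencil with $n$ blocks* if $N=nd$ and

$$M(z)(w_1,\dots,w_n)=\sum_{i=1}^nB_i(z,w_i),$$

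where each $B_i:\mathbb R^d\times\mathbb R^d\to\mathbb R^r$ is bilinear and symmetric.

*Reduction.* We claim that $K(n,d)-(2nd+1)$ is the least excess of a nonsingular Hessian pencil with $n$ blocks.

Given a separable model, fix $s$. The columns of the matrices $DL_i(s_i)$ span a subspace of dimension $nd$. Let $B_i$ be $D^2L_i(s_i)$ taken modulo this subspace. By (2), these maps form a nonsingular Hessian pencil with $r=K-1-nd$ rows.

Conversely, take such a pencil with $r$ rows. Write $B_i^{(l)}$ for the symmetric matrix of the $l$-th coordinate of $B_i$, and use the following $1+nd+r$ auxiliary values.

* Under $u_*$, all sources are standard Gaussian.
* Each of $nd$ further values shifts the mean of one coordinate by $1$.
* The $l$-th remaining value gives source $i$ mean zero and precision $I-\epsilon B_i^{(l)}$. Here $\epsilon>0$ is small enough that all these matrices are positive definite.

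Then $\sum_iL_i(s_i)=\big(s,\ \tfrac\epsilon2\sum_iB_i(s_i,s_i)\big)$. So (2) sends $(v_i,w_i)_{i\le n}$ to

$$\Big(v,\ \epsilon\sum_iB_i(s_i,v_i)+\epsilon\sum_iB_i(z,w_i)\Big).$$

This vanishes only if $v=0$ and $w=0$. The claim and the assertion about Gaussian sources follow.

*Part 1.* A nonsingular pencil restricts to an odd map on the sphere, which gives the lower bound. For the upper bound we use polynomial multiplication, as in [11]. Identify $\mathbb R^d$ with the real polynomials of degree less than $d$, and put

$$B_i(z,w)=t^{(i-1)d}z(t)w(t).$$

This pencil is nonsingular and has $nd+d-1$ rows. For even $d$, the same construction with complex polynomials and $d/2$ in place of $d$ has $nd+d-2$ real rows.

*Part 2.* Necessity follows from Part 1 and (4). Conversely, suppose that $a\mid nd$. If $d$ is odd then $a\mid n$, so $n\ge a$ under either hypothesis. Apply Lemma 1 of Section 3 to the empty pencil, with $N=\kappa=0$ and $\ell=nd/a\ge d$.

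*Part 3.* Taking a direct sum with $E$ shows that $g_d(N+a)\le g_d(N)$. Hence $g_d$ is eventually constant on each residue class modulo $a$. Fix a class and call its eventual value $\kappa$. Lemma 2 of Section 3 gives a nonsingular pencil of excess $\kappa$ whose number of columns lies in this class. Lemma 1 then gives a nonsingular Hessian pencil of excess $\kappa$ for every sufficiently large $n$ with $nd$ in the class. There are finitely many classes, so one threshold $n_0(d)$ serves for all of them. ∎

**Identifiability.** The proof sketch in [1] substitutes for $z$ a derivative that varies with the source index, whereas the assumption has one $z$ for all sources. Section 4 shows that this distinction can change the count by nearly $nd$. We therefore check that the assumption as stated is enough.

**Proposition 1.** *Let the model be separable. Let $h=(h_1,\dots,h_n)$ have blocks of dimension $d$, with $h\circ f$ a $C^2$ diffeomorphism onto an open set. Suppose that there are $C^2$ functions $\psi_j(\cdot,u)$ with*

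$$\log p(x\mid u)-\log p(x\mid u_*)=\sum_j\psi_j(h_j(x),u). \tag{5}$$

*Then, up to a permutation, each $h_j(x)$ is an injective function of $s_j$.*

Equation (5) is what remains of the Realizability Assumption of [1] after subtracting the equation at $u_*$. In every model (1) it is satisfied by $h=f^{-1}$.

*Proof.* Let $v=(h\circ f)^{-1}$. Fix $s$, take $B_i$ as in the reduction, and put $B(b,c)=\sum_iB_i(b_i,c_i)$. Let $Y_j$ be the image under $Dv$ of the $j$-th coordinate block. Differentiate (5) once in block $j$ and once in block $k\ne j$. The term containing $D^2v$ lies in the span of the $DL_i$, so $B(Y_j,Y_k)=0$.

We now argue as in simultaneous block diagonalization. The projection $Q$ onto $Y_j$ along the other $Y_k$ satisfies $B(Qb,c)=B(b,Qc)$. Let $b$ be $z$ placed in block $k$, and let $c$ be the same $z$ placed in block $i\ne k$. Then

$$B_i(z,Q_{ik}z)-B_k(z,Q_{ki}z)=0,$$

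and nonsingularity gives $Q_{ik}z=0$. So $Q$ is block diagonal.

Each $Q_{ii}$ is a projection with $B_i(\operatorname{im}Q_{ii},\ker Q_{ii})=0$, so it is $0$ or $I$. Thus $Y_j$ is exactly one coordinate block. By continuity and connectedness, it is the same block at every $s$. Hence $h_j\circ f$ depends on that source alone. It is injective in that source because $h\circ f$ is injective. ∎

## 3. Proposed Methodology

We build an optimal set of auxiliary values in two stages. Linearization turns a continuous odd map into a pencil, and symmetrization turns a pencil into a Hessian pencil. Neither stage changes the excess. Symmetrization is the main step, so we treat it first.

**Symmetrization.** Polynomial multiplication is commutative but raises the degree. Multiplication by $E$ preserves dimension but is not commutative. We combine the two in an operator that stays invertible when its output is projected back to low degree.

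**Lemma 1.** *Let $M$ be a nonsingular pencil with $N\ge0$ columns and excess $\kappa$. Suppose that $nd=a\ell+N$ for an integer $\ell\ge\max\{d,(2d-1)N\}$. Then there is a nonsingular Hessian pencil with $n$ blocks and excess $\kappa$.*

*Proof.* Put $\xi(t)=(1,t,\dots,t^{d-1})$, and identify $z\in\mathbb R^d$ with the polynomial $z(t)=\langle z,\xi(t)\rangle$. Let $\mathcal P\subset L^2([0,1];\mathbb R^a)$ be the space of vector polynomials of degree less than $\ell$. It has dimension $a\ell$. Let $\Pi$ be the orthogonal projection onto $\mathcal P$.

*Step 1: an invertible operator.* For $p\in\mathcal P$ define

$$T(z)p=\Pi\big[z(t)\,E(\xi(t))\,p(t)\big].$$

The matrix $E(z)$ does not depend on $t$, so $E(z)p\in\mathcal P$. By (3),

$$\langle T(z)p,\,E(z)p\rangle=\int_0^1z(t)\,\big\langle E(\xi(t))p(t),\,E(z)p(t)\big\rangle\,dt=\int_0^1z(t)^2\,|p(t)|^2\,dt. \tag{6}$$

This is positive when $z\ne0$ and $p\ne0$. So $T(z)$ is invertible for every $z\ne0$.

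Given $p_1,\dots,p_n\in\mathcal P$ of degree at most $\ell-d$, define the symmetric maps

$$B_i'(z,w)=\Pi\big[z(t)\,w(t)\,E(\xi(t))\,p_i(t)\big].$$

Let $X:(\mathbb R^d)^n\to\mathcal P$ be given by $Xw=\sum_iw_i(t)p_i(t)$. Then

$$\sum_iB_i'(z,w_i)=T(z)Xw. \tag{7}$$

For every $z\ne0$, the kernel of (7) is therefore the fixed space $\ker X$.

*Step 2: making $X$ surjective.* Index the monomial basis of $\mathcal P$ by the positions $0,\dots,a\ell-1$:

$$b_{k\ell+j}=t^j\mathbf e_{k+1},\qquad 0\le j<\ell,\quad 0\le k<a.$$

Starting at $0$, lay intervals $I_1,\dots,I_n$ of $d$ consecutive integers from left to right. Successive intervals are adjacent, except that $I_{2j-1}$ and $I_{2j}$ share one integer for $j=1,\dots,N$. There are enough intervals for this, since $nd\ge\ell+N\ge2dN$. Together they cover exactly $nd-N=a\ell$ positions.

Say that a multiple $c$ of $\ell$ *cuts* an interval if the interval contains both $c-1$ and $c$. Each $c$ cuts at most one interval. Since $\ell\ge d$, each interval has at most one cut. The first $2N$ intervals lie in $[0,\ell)$ and are uncut. Put

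$$p_i=\begin{cases}b_{\min I_i}&\text{if $I_i$ is uncut},\\ b_{c-d}+b_c&\text{if $c$ cuts $I_i$}.\end{cases}$$

These polynomials have degree at most $\ell-d$. Multiplying them by $1,t,\dots,t^{d-1}$ shows that, for each position $q$, the image of $X$ contains:

* $b_q$, if $q$ lies in an uncut interval (type $0$);
* $b_q+b_{q+d}$, if $q$ lies in an interval cut by some $c>q$ (type $+$);
* $b_q+b_{q-d}$, if $q$ lies in an interval cut by some $c\le q$ (type $-$).

It cannot happen that $q$ has type $+$ and $q+d$ has type $-$. Both cuts would lie in $(q,q+d]$, so they would coincide. One interval of $d$ integers would then contain both $q$ and $q+d$.

Hence steps of $+d$ from a position of type $+$ stay in that type until they reach type $0$. They must reach it, since there are finitely many positions. The same holds for steps of $-d$ from type $-$. Back substitution puts every $b_q$ in the image of $X$.

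It follows that $\dim\ker X=N$. For $j\le N$ we have $p_{2j}=t^{d-1}p_{2j-1}$. So $\ker X$ consists exactly of the vectors

$$w_{2j-1}=-y_jt^{d-1},\quad w_{2j}=y_j\quad(j\le N),\qquad w_i=0\quad(i>2N), \tag{8}$$

with $y\in\mathbb R^N$.

*Step 3: placing $M$ on the kernel.* Let $\mathbf 1\in\mathbb R^d$ denote the constant polynomial $1$. For $j\le N$ put

$$B_{2j}''(z,w)=\big[w(0)M(z)+z(0)M(w)-z(0)w(0)M(\mathbf 1)\big]\mathbf e_j\in\mathbb R^{N+\kappa},$$

and let all other $B_i''$ vanish. These maps are bilinear and symmetric, and $B''_{2j}(z,\mathbf 1)=M(z)\mathbf e_j$. On the vector (8) we therefore have $\sum_iB_i''(z,w_i)=M(z)y$.

Set $B_i=(B_i',B_i'')$, and suppose that $\sum_iB_i(z,w_i)=0$ with $z\ne0$. By (7), $w$ has the form (8). Then $M(z)y=0$, so $y=0$ and $w=0$. The number of rows is $a\ell+N+\kappa=nd+\kappa$. ∎

**Linearization.** We approximate by a polynomial and then lower its degree by enlarging the matrix. This device comes from the proof of periodicity by Atiyah and Bott [14]. In our setting the added diagonal blocks are copies of $E(z)$.

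**Lemma 2.** *For every $N\ge1$ there is a nonsingular pencil of excess $g_d(N)$ whose number of columns is congruent to $N$ modulo $a$.*

*Proof.* Take an odd map as in the definition of $g_d(N)$. Approximate it uniformly on the sphere by a polynomial matrix, and keep the odd part $F$ of that polynomial. If the approximation is close enough, $F(z)$ is injective for all $|z|=1$.

Fix a unit vector $y\in\mathbb R^a$. On the sphere we have $E(z)^{-1}=E(z)^T$, so (3) gives $z_j=y^TE(z)^{-1}E(\mathbf e_j)y$. Substitute this for every second factor of a monomial of degree $2k+1\ge3$. The monomial becomes

$$C_0(z)E(z)^{-1}C_1(z)E(z)^{-1}\cdots E(z)^{-1}C_k(z),$$

where each $C_j$ is linear in $z$. The product between $C_0$ and $C_k$ is the upper right block of the inverse of a block bidiagonal pencil. That pencil has $k$ copies of $E$ on its diagonal and $-C_1,\dots,-C_{k-1}$ above it, so it is nonsingular.

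Let $G$ be the direct sum of these pencils over all such monomials in all entries of $F$. Its size is a multiple of $a$. On the sphere,

$$F=A+HG^{-1}C$$

for suitable pencils $A,H,C$, where $A$ holds the linear terms. Consider the pencil

$$\begin{pmatrix}A&H\\-C&G\end{pmatrix}.$$

If it kills $(w,w')$ at a unit vector $z$, then $w'=G^{-1}Cw$ and $Fw=0$. So $w=0$ and $w'=0$. By homogeneity the pencil is nonsingular, and it has the required size and excess. ∎

## 4. Examples and Results

In this section we evaluate the count and test which parts of the assumption determine it. We use the Stiefel–Hopf obstruction [10, 11]. If $N\lambda$ has a complement $\nu$ of rank $\kappa$ in a trivial bundle, then its total Stiefel–Whitney class is

$$w(\nu)=(1+\tau)^{-N}\in\mathbb F_2[\tau]/(\tau^d),$$

and this class vanishes in degrees above $\kappa$.

**Small Subspaces.** Let $d\le8$ and $n\ge128$, and let $k\in[0,a_d)$ be the residue of $-nd$ modulo $a_d$. Then

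$$K(n,d)=2nd+1+\min\{k,\ 2\lfloor(d-1)/2\rfloor\}. \tag{9}$$

The case $k=0$ is Part 2 of Theorem 1. For $k>0$, apply Lemma 1 to the first $a-k$ columns of $E$. This is allowed because $\ell\ge16d-1\ge7(2d-1)$. Together with Part 1, it gives the upper bound.

For the lower bound, $w(\nu)=(1+\tau)^k$. If $k<d$, the term $\tau^k$ is nonzero. The remaining pairs $(d,k)$ are $(3,3)$, $(5,5)$, $(5,6)$, $(5,7)$, $(6,6)$ and $(7,7)$. Their coefficients in degree $2\lfloor(d-1)/2\rfloor$ are $3,5,15,35,15,7$, all odd. This proves (9).

*Table 1: Extra auxiliary values $K(n,d)-(2nd+1)$ for $n\ge128$.*

| $n \bmod 8$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $d=1,2,4,8$ | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| $d=3$ | 0 | 1 | 2 | 2 | 0 | 1 | 2 | 2 |
| $d=5$ | 0 | 3 | 4 | 1 | 4 | 4 | 2 | 4 |
| $d=6$ | 0 | 2 | 4 | 4 | 0 | 2 | 4 | 4 |
| $d=7$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 6 |

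**The Speech Configuration.** The experiments of [1] use $n=4$ and $d=128$, for which the nominal count is $1025$. Since $a_{128}=2^{63}$, the nominal count is impossible at this dimension unless $2^{56}$ divides $n$. For $n=4$ we have

$$1081\le K(4,128)\le1151.$$

The upper bound is Part 1. For the lower bound we use Atiyah's criterion [15]: the operations $\gamma^i$ vanish on $\nu-\kappa$ for $i>\kappa$. Put $\theta=\lambda-1$. Then $\theta^2=-2\theta$ and

$$\sum_i\gamma^i(\nu-\kappa)\,t^i=(1+\theta t)^{-512}.$$

Thus $\gamma^{56}(\nu-\kappa)=\pm2^{55}\binom{567}{56}\theta$. Now $\binom{567}{56}=\frac{512}{56}\binom{567}{55}$, and the last binomial coefficient is odd by Lucas' theorem. The coefficient of $\theta$ therefore has 2-adic valuation $61$, while $\theta$ has order $2^{63}$. Hence $\kappa\ge56$.

**Two Sources Can Remove Hopf's Obstruction.** We have $K(n,4)=8n+1$ if and only if $n\ge2$. Hopf's theorem excludes $n=1$, and Part 2 covers $n\ge4$.

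For $n\in\{2,3\}$, identify $\mathbb R^4$ with the complex polynomials of degree at most one. Let the $p_i$ be $(1,0),(0,1)$ if $n=2$, and $(1,0),(t,1),(0,t)$ if $n=3$. Then $w\mapsto\sum_iw_ip_i$ is a bijection onto the pairs of complex polynomials of degree less than $n$. Define $B_i(z,w)=zwp_i$ in the space of pairs of degree at most $n$, taken modulo the real subspace

$$W=\{(\alpha+\beta t^n,\ -\bar\beta+\bar\alpha t^n):\alpha,\beta\in\mathbb C\}.$$

The quotient has real dimension $4n$. A nonzero element of $W$ has degree $n$, and its two entries have no common root. A nonzero pair $z\sum_iw_ip_i$ has a common root if $z$ is nonconstant, and has degree less than $n$ otherwise. It is therefore not in $W$, so the pencil is nonsingular.

**Ablations.** Suppose that (2) must have full rank with a separate direction $z_i\ne0$ for each source. Call the resulting count $K^+(n,d)$. Under this stronger condition, additional sources do not remove Hopf's obstruction:

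$$K^+(n,d)=2nd+1\iff d\le2.$$

Indeed, if the excess is zero, fix $z_2,\dots,z_n$ and take $B_1$ modulo the images of $B_i(z_i,\cdot)$ for $i\ge2$. This gives a symmetric nonsingular map into $\mathbb R^d$, so $d\le2$ by [11]. For the converse, use real or complex multiplication in separate coordinates for each source.

The extra cost can grow linearly in $n$. For $d=2^j+1$,

$$n(3d-2)+1\le K^+(n,d)\le n(3d-1)+1.$$

The upper bound uses polynomial multiplication in separate coordinates. For the lower bound, $\bigoplus_id\lambda_i$ embeds in a trivial bundle over $(\mathbb{RP}^{d-1})^n$ with a complement of rank $K^+-2nd-1$. The complement has total class

$$\prod_i(1+\tau_i)^{-d}=\prod_i(1+\tau_i)^{d-2},$$

which is nonzero in degree $n(d-2)$. By Proposition 1, identifiability does not require this stronger condition.

## 5. Conclusion

For many sources, the Separability Assumption takes exactly $2nd+1+g_d(nd)$ auxiliary values. The symmetry of the Hessians then costs nothing, and the only extra cost is topological.

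These lower bounds concern the assumption, which is a sufficient condition for identifiability. They do not rule out identifying sources from fewer values by other arguments. Our models satisfy (5), and we do not claim that their log-density ratio against the marginal $p(x)$ is also additive. It remains open to give an explicit $n_0(d)$ for $d>8$, and to decide the nominal count for even $d\ge6$ when $1<n<a_d$ and $a_d\mid nd$.

## References

[1] A. Setlur, B. Póczos, and A. W. Black, "Nonlinear ISA with auxiliary variables for learning speech representations," arXiv:2007.12948, 2020.

[2] A. Hyvärinen, H. Sasaki, and R. E. Turner, "Nonlinear ICA using auxiliary variables and generalized contrastive learning," in *AISTATS*, 2019.

[3] S. Yi, Y. Lu, C. Squires, and P. Ravikumar, "Concept modulation models: A unified framework for identifiability and extrapolation," arXiv:2606.18509, 2026.

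[4] Y. Li, Y. Zheng, Z. Chen, K. Zhang, and H. Huang, "Towards identifiable representations under misspecified structure," arXiv:2609.33273, 2026.

[5] S. Lachapelle, D. Mahajan, I. Mitliagkas, and S. Lacoste-Julien, "Additive decoders for latent variables identification and Cartesian-product extrapolation," in *NeurIPS*, 2023.

[6] J. Radon, "Lineare Scharen orthogonaler Matrizen," *Abh. Math. Sem. Univ. Hamburg*, vol. 1, 1922; A. Hurwitz, "Über die Komposition der quadratischen Formen," *Math. Ann.*, vol. 88, 1923.

[7] J. F. Adams, "Vector fields on spheres," *Ann. of Math.*, vol. 75, 1962.

[8] J. F. Adams, P. D. Lax, and R. S. Phillips, "On matrices whose real linear combinations are nonsingular," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

[9] K. Y. Lam, "Sectioning vector bundles over real projective spaces," *Quart. J. Math.*, vol. 23, 1972.

[10] D. B. Shapiro, *Compositions of Quadratic Forms*. de Gruyter, 2000, ch. 12.

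[11] H. Hopf, "Ein topologischer Beitrag zur reellen Algebra," *Comment. Math. Helv.*, vol. 13, 1940/41.

[12] M. Ghomi and S. Tabachnikov, "Totally skew embeddings of manifolds," *Math. Z.*, vol. 258, 2008.

[13] M. Harrison, "Introducing totally nonparallel immersions," *Adv. Math.*, vol. 374, 2020.

[14] M. F. Atiyah and R. Bott, "On the periodicity theorem for complex vector bundles," *Acta Math.*, vol. 112, 1964.

[15] M. F. Atiyah, "Immersions and embeddings of manifolds," *Topology*, vol. 1, 1962.
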